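\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Cov}{\mathrm{Cov}}
\renewcommand{\Re}{\mathrm{Re}\,}

\begin{document}

\title{\bf Kerr nonlinearity halts the decline of capacity with distance in a framed fiber link with optimized linear repeaters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf
Each amplifier in an optical link adds noise. In a linear fiber the spectral efficiency after $n$ spans is at most $\log(1+\rho/n)$, where $\rho$ is the signal to noise ratio of one span. Mitra and Stark estimated that the Kerr effect leaves this logarithmic decline in place. Here we determine the dependence on length when the optics between spans is linear but otherwise chosen as well as possible. We use the nonlinear Schr\"odinger equation on periodic, non-interacting frames, at fixed power and low noise, and let the repeaters mix the modes of many frames. For every nonzero Kerr coefficient we prove that the spectral efficiency is $\log\rho-\Theta(\log\min\{n,\log\rho\})+O(1)$. The decline therefore stops: an arbitrarily long link loses only an amount of order $\log\log\rho$, and a loss of this order is unavoidable. On long links, a loss of the same order is achievable by wavelength multiplexed users who do not cooperate. The lower bound extends to every analytic, Lipschitz, non-affine channel with invertible small-signal response, if the repeaters may treat the two quadratures separately.
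}

\bigskip

A signal can be carried over a long distance in two ways. It can be decoded and sent afresh after each span, and then the capacity is that of one span. It can also simply be amplified, and then the noise of the amplifiers accumulates. Long optical links use the second method. Mitra and Stark \cite{ms} asked what the Kerr effect does to the capacity of such a link. They modelled the neighbouring channels of a wavelength division multiplexed (WDM) system as a random potential. Their lower bound, maximized over launch power, is approximately $\frac23\log\rho-\log n+\mathrm{const}$ in our notation. They inferred that a nonlinear link, like a linear one, loses spectral efficiency logarithmically with length. Later estimates show the same trend \cite{essiambre}, and their status as true limits has been much discussed \cite{secondini}. We ask whether the term $-\log n$ is forced by the fiber and the amplifier noise, once the linear optics in the line is optimized.

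Earlier work points in both directions. For discretized fibers whose linear steps are all unitary, the linear capacity formula with the full accumulated noise is an upper bound \cite{kyk,ykk}. On the other hand, filters combined with the Kerr effect can stabilize pulses \cite{mollenauer,mamyshev}, and specially designed nonlinear elements can raise the capacity above that of the linear link \cite{turitsyn,sorokina}. Relays that perform arbitrary computations on blocks of length of order $\log n$ keep a positive rate \cite{niesen}. With Gaussian noise, limited power and a fixed block length, the information tends to zero whatever the relays do \cite{pw}. To our knowledge, the length dependence has not been determined for optimized linear repeaters when the only nonlinearity is that of the noisy transmission fiber itself.

We describe a span by the equation
\begin{equation}
i\partial_zE=\frac{\beta_2}{2}\partial_t^2E-\gamma e^{-\alpha z}|E|^2E,
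\qquad 0\le z\le L,
\label{nls}
\end{equation}
in which the loss $\alpha\ge0$ has been scaled out of the field. The dispersion $\beta_2$ is any real number. As in \cite{ykk}, we impose periodic boundary conditions on a frame of duration $T$. Different frames do not interact in the fiber. The input of a frame is $E(0,t)=\sum_kx_ke^{2\pi ikt/T}$, where $k$ runs over $d$ consecutive integers including $0$. We write $\Phi(x)\in\mathbb C^d$ for the same $d$ Fourier coefficients of $E(L,\cdot)$. Light outside this band is discarded at the end of the span.

A link acts on blocks of $M$ frames according to
\begin{equation}
Y_j=\Phi(X_j+W_j)+Z_j,\qquad X_{j+1}=A_jY_j+b_j,
\label{link}
\end{equation}
with $\Phi$ applied to each frame. The noises $Z_j$ and $W_j$ are independent, white and circular Gaussian, with variances $\sigma^2$ and $\sigma_0^2\le\sigma^2$ per mode. We allow noise on both sides of a repeater, so that neither gain nor attenuation is free. The complex matrix $A_j$ represents couplers, delays, modulators, attenuators and amplifiers, and $b_j$ represents injected pump light. Both are fixed in advance. In every span we require $\mathbb E|X_j|^2\le dMP$, pump light included. Put $\rho=P/\sigma^2$. The spectral efficiency, in nats per mode, is
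\[
\mathcal C_n=\sup\frac{I(X_1;Y_n)}{dM},
\]
where the supremum is over $M$, the repeaters and the law of $X_1$.

If $\gamma=0$, no choice of repeaters prevents the noise from accumulating:
\begin{equation}
\mathcal C_n\le\log(1+\rho/n).
\label{linear}
\end{equation}
This is a form of a known fact about linear relays \cite{rong}, and a proof is included in Methods. Our main result shows that a nonlinear fiber behaves differently.

\medskip\noindent
{\bf Theorem 1.} {\it Fix the span (\ref{nls}) with $\gamma\ne0$, the frame parameters $T,d$, and $P>0$. There are constants $c,C>0$, depending only on these, such that for all $n\ge1$ and $\rho\ge C$,
\begin{equation}
c\log\min\{n,\log\rho\}-C\;\le\;\log\rho-\mathcal C_n\;\le\;C\log\min\{n,\log\rho\}+C.
\label{main}
\end{equation}
The lower bound on $\mathcal C_n$ holds even if all $b_j=0$. The upper bound on $\mathcal C_n$ holds even if the $A_j$ may be real-linear.}
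\medskip

Thus $\lim_n\mathcal C_n=\log\rho-\Theta(\log\log\rho)$, whereas the limit is zero for a linear fiber. If $\sigma_0=0$, it follows that $\mathcal C_n\ge c\log(1+\rho)$ for every length and every $\rho>0$.

The terminals need not process the band jointly. In the next statement the coefficient of $\log\rho$ is $1$, in place of the $\frac23$ estimated in \cite{ms} for a line of ordinary amplifiers.

\medskip\noindent
{\bf Theorem 2.} {\it In the setting of Theorem 1, with pumps allowed, give each of the $d$ modes to a separate user. Its transmitter knows only its own message, and its receiver sees only its own mode. Let $\rho\ge C$, $n\ge(\log\rho)^C$ and $0<\varepsilon<1/2$. There are repeaters and codes with $M\le(\log\rho)^C\log(n/\varepsilon)$ for which every user has rate at least $\log\rho-C\log\log\rho$ per frame, and the probability of any error in a block is at most $\varepsilon$.}
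\medskip

In the construction, most frames carry data at low amplitude. A small fraction carry pump light, and the repeaters route copies of the data through them. There the fiber performs arithmetic almost to the precision of the noise. Over several spans this arithmetic undoes the distortion, performs one step of decoding, and returns each symbol to its constellation point. The arithmetic is itself noisy, and a rare fault can create a field of any size. We control such fields by using conservation of energy: a pumped span has a large gain for small signals, but cannot increase the norm of its input.

The ingredients have precedents. Linear operations and one nonlinearity are known to be universal in optics \cite{lloyd} and in neural networks \cite{leshno}. We take the extraction of polynomials by finite differences from \cite{leshno}, and repeated folding from \cite{telgarsky}. Storing a codeword under continual faulty decoding is due to Taylor \cite{taylor}. Our decoder uses the expansion argument of \cite{sipser} with a median update as in \cite{berinde}. The task here is to combine these while keeping the full coefficient of $\log\rho$ and meeting the power constraint in every span.

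The upper bound says that correction cannot be done quickly. At high rate, a repeater can have very large gain in only a few directions. If we reveal the field in those directions, the link is nearly linear on the scale of the noise for a number of spans that is a power of $\log\rho$. Over that distance, noise must accumulate.

Mitra and Stark suggested that their conclusions bear on other nonlinear channels, in particular on neurons. The lower bound does carry over to a large class, which includes smooth saturating responses.

\medskip\noindent
{\bf Theorem 3.} {\it In (\ref{link}), let $\Phi:\mathbb C^d\to\mathbb C^d$ be any real analytic Lipschitz map whose real derivative at $0$ is invertible. Allow real-linear $A_j$ and arbitrary $b_j$. If $\Phi$ is real-affine, then $\mathcal C_n\to0$. Otherwise $\mathcal C_n\ge\log\rho-C\log\min\{n,\log\rho\}-C$ for all $n$ and all $\rho\ge C$, where $C$ depends on $\Phi$ and $P$.}
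\medskip

Within this class, affine channels are the only ones for which a chain of linear repeaters must lose everything. Particular error correcting neural networks have been constructed in \cite{chaudhuri,zlokapa}.

These results have definite limits. The repeaters vary from span to span, mix frequencies and times, and have a memory that grows with $n$. Some growth is unavoidable \cite{pw}. We do not show that flat amplifiers or time-invariant filters achieve these rates, and our constants are far from practical. We do not treat interacting frames, or the limit $P\to\infty$ at fixed noise. The sharp coefficient of $\log\log\rho$ is left open.

\section*{Methods}

\subsubsection*{Properties of a span}

Logarithms are natural and $|\cdot|$ is the Euclidean norm. Constants $c,C$ depend only on $\Phi$ and $P$, and may change from line to line. We put $\ell=\log(1/\sigma)$, so that $\log\rho=2\ell+O(1)$. Unless stated otherwise, $\ell$ is large. The fiber enters through three properties.

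\begin{itemize}
\item[(P1)] $\Phi$ is real analytic, $|\Phi(x)|\le|x|$, and $\Phi'(0)$ is a diagonal unitary matrix.
\item[(P2)] On the constant mode $e_0$ we have $\Phi(ue_0)=\phi(u)e_0$, where $\phi(u)=ue^{i\kappa|u|^2}$ and $\kappa=\gamma\int_0^Le^{-\alpha z}dz$.
\item[(P3)] For $R\ge1$, the first two derivatives of $\Phi$ are at most $\exp(CR^6)$ on $|x|\le R$.
\end{itemize}

To check them, note that $\int|E|^2dt$ is conserved. Put $\gamma(z)=\gamma e^{-\alpha z}$. The $z$-derivative of $\int(\beta_2|\partial_tE|^2+\gamma(z)|E|^4)dt$ is $\gamma'(z)\int|E|^4dt$, and $\int|E|^4dt\le C(R^3\|\partial_tE\|_2+R^4)$. For $\beta_2\ne0$ this gives $\|E\|_{H^1}\le CR^3$ along the span. For $\beta_2=0$ the explicit solution gives the same bound. Since $H^1$ is an algebra, Picard iteration gives existence and analytic dependence. Gronwall's inequality for the first two variations gives (P3). The remaining assertions follow by linearizing at zero and by solving for constant data.

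\subsubsection*{The linear link}

Here $\sigma$ is arbitrary. Let $\Phi$ be real-affine with linear part $U_0$, and work in $\mathbb R^D$ with $D=2dM$. Replacing $X_1$ by a Gaussian with the same mean and covariance preserves all powers and does not decrease $I(X_1;Y_n)$.

For the resulting Gaussian Markov chain, the whitened correlation matrix of $(X_1,Y_n)$ is the product of those of consecutive pairs. All the factors are contractions. The factor for $(X_j,Y_j)$ has squared singular values $\lambda_{ij}/(1+\lambda_{ij})$, decreasing in $i$, with $\sum_i\lambda_{ij}\le D\|U_0\|^2\rho$. By Horn's inequality \cite{horn}, the singular values of a product are weakly log-majorized by the products of the singular values. Since $t\mapsto-\log(1-e^t)$ is increasing and convex,
\[
2I(X_1;Y_n)\le-\sum_i\log\Big(1-\prod_j\frac{\lambda_{ij}}{1+\lambda_{ij}}\Big)
\le\sum_i\log\Big(1+\frac1{n^2}\sum_j\lambda_{ij}\Big).
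\]
The last step uses $\prod_j(1+1/\lambda_{ij})\ge1+n^2/\sum_j\lambda_{ij}$. Concavity gives $\mathcal C_n\le\log(1+\|U_0\|^2\rho/n)$. This proves (\ref{linear}) and the affine case of Theorem 3.

\subsubsection*{Upper bound for the nonlinear link}

We first show that noise accumulates in a linear system even when a few coordinates are observed exactly.

\medskip\noindent
{\bf Lemma 1.} {\it Let $m\ge2$. Let $y_0,z_1,z_2,\dots,z_m$ be independent Gaussian vectors in $\mathbb R^D$ with covariances $m\Id,\frac12\Id,\Id,\dots,\Id$. Put $y_1=y_0+z_1$, and for $1\le j<m$ put
\[
y_{j+1}=B_jy_j+z_{j+1},\qquad o_j=O_jy_j,
\]
where the matrices are fixed and $\sum_j\mathrm{rank}\,O_j\le R$. Let
\[
\Sigma_j=\Cov(y_j\mid y_0,o_1,\dots,o_{j-1}),\qquad
\Sigma=\Cov(y_0\mid y_m,o_1,\dots,o_{m-1}).
\]
Then}
\[
\log\det\Sigma+\frac1{m-1}\sum_{j=2}^m\log\det\Sigma_j\ge(D-R)\log(m-1)-D\log6 .
\]

\noindent{\it Proof.} Let $L_1=\Id$ and $L_j=B_{j-1}\cdots B_1$. The subspace $V=\bigcap_{j<m}\ker O_jL_j$ has dimension at least $D-R$. On $V$ define $T_j$ by $v^TT_jv=|v|^2+|L_jv|^2$.

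The projection $P_Vz_1$ affects no observation $o_i$. Hence for $j\ge2$ we have $\Sigma_j\succeq\Id+\frac12L_jP_VL_j^T$, and so $\det\Sigma_j\ge2^{-D}\det T_j$.

Next, $\Sigma^{-1}=\Id/m+J$, where $J$ is the Fisher information about $y_0$ in $(y_m,o_1,\dots,o_{m-1})$. These variables depend on $y_0$ only through $y_1$, so $J\preceq2\Id$. Suppose $v=v_2+\dots+v_m$ with all $v_j\in V$. Shifting $y_0$ by $v$ and each $z_j$, $j\ge2$, by $-L_jv_j$ changes none of the observed variables. Data processing for relative entropy gives $v^TJv\le\sum_j|L_jv_j|^2$. Also $|v|^2/m\le\sum_j|v_j|^2$. Minimizing over the decompositions of $v$, we obtain
\[
v^T\Sigma^{-1}v\le v^T\Big(\sum_{j=2}^mT_j^{-1}\Big)^{-1}v\qquad(v\in V).
\]
Fischer's determinant inequality and $\Sigma^{-1}\preceq3\Id$ now give $\det\Sigma\ge3^{-D}\det\sum_jT_j^{-1}$. Finally, concavity gives
\[
\log\det\sum_jT_j^{-1}\ge(\dim V)\log(m-1)-\frac1{m-1}\sum_j\log\det T_j .
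\]
Combining the three determinant bounds proves the lemma. \hfill$\square$
\medskip

Now consider any admissible link, in real coordinates. Put $\varsigma^2=\sigma^2/2$ and $\mathcal I=I(X_1;Y_n)$. All fields have mean squared norm at most $CD$, so $\mathcal I\le D(\ell+C)$. Set
\[
\Delta=\max\{1,\ell-\mathcal I/D\},\qquad m=\min\{n,\lfloor\ell^{1/10}\rfloor\},\qquad\Lambda=\exp(m^7).
\]
It suffices to prove $\log m\le C\Delta$. We may therefore assume that $m$ is large and $\Delta\le\log m$. By (P3), $\Lambda$ bounds the first two derivatives of $\Phi$ on the ball of radius $m+1$. Also $\Lambda^{3m}\le\sigma^{-1/8}$.

Split $Z_1=Z'+Z''$ into independent Gaussians of equal variance, and let $S=Y_1-Z''$. By data processing, $I(X_1;S)$, $I(X_1;Y_j)$ and $I(S;Y_j)$ are all at least $\mathcal I$. Consequently, for $j\le m$,
\begin{equation}
h(S),\,h(Y_j)\ge-C\Delta D,\qquad
h(Y_j|S),\,h(S|Y_m)\le D(\log\varsigma+C\Delta).
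\label{ent}
\end{equation}

The covariance $K_j$ of $Y_j$ thus has $\log\det K_j\ge-C\Delta D$. For $j<m$ the power constraint gives $\mathrm{tr}\,K_j(\Id+A_j^TA_j)\le CD$. By the inequality of arithmetic and geometric means, $\log\det(\Id+A_j^TA_j)\le C\Delta D$. Let $\Pi_j$ project onto the right singular vectors of $A_j$ with singular value above $\Lambda$. It follows that $\mathrm{rank}\,\Pi_j\le CD/m^2$.

We next define side information. Initially reveal $W_2,\dots,W_m$ and $U$, where $U$ is $S$ plus independent Gaussian noise of covariance $m\varsigma^2\Id$. Put $\hat y_1=U$. At stage $j<m$, write $\xi=A_jY_j+b_j+W_{j+1}$ for the field entering the next span, and proceed as follows.

\begin{enumerate}
\item Reveal $\Pi_jY_j$, and put $\hat\xi=A_j(\Pi_jY_j+(\Id-\Pi_j)\hat y_j)+b_j+W_{j+1}$.
\item Reveal the set $\mathcal E_j$ of frames $v$ for which $|\xi_v|>m$ or $|\xi_v-\hat\xi_v|>\sigma^{3/4}$.
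\item Reveal $\xi_v$ for $v\in\mathcal E_j$. Put $\hat y_{j+1,v}=\Phi(\xi_v)$ for these frames, and $\hat y_{j+1,v}=\Phi(\hat\xi_v)$ for the others.
\end{enumerate}

Let $\mathcal G_j$ denote everything revealed through stage $j$. By construction,
\[
|\xi-\hat\xi|\le\Lambda|Y_j-\hat y_j|,\qquad
|Y_{j+1}-\hat y_{j+1}|\le\Lambda^2|Y_j-\hat y_j|+|Z_{j+1}|.
\]
Hence $\mathbb E|\xi-\hat\xi|^2\le\Lambda^{6m}\sigma^2D\le\sigma^{7/4}D$ at every stage. Markov's inequality gives $\mathbb E|\mathcal E_j|\le CD/m^2$. The total number $R$ of real linear functionals revealed in steps 1 and 3 therefore satisfies $\mathbb ER\le CD/m\le D/2$.

Let $\mathbb P$ be the joint law of $(U,W_2,\dots,W_m,S,Y_1,\mathcal E_1,Y_2,\dots,Y_m)$. Define a second law $\mathbb Q$ by changing three of its successive conditional laws.

\begin{itemize}
\item Given $U$ and the $W_j$, the vector $S$ is Gaussian with mean $U$ and covariance $m\varsigma^2\Id$.
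\item Each frame belongs to $\mathcal E_j$ with probability $m^{-2}$, independently of the other frames and of the past.
\item For $v\notin\mathcal E_j$, the mean $\Phi(\xi_v)$ of $Y_{j+1,v}$ is replaced by $\Phi(\hat\xi_v)+\Phi'(\hat\xi_v)(\xi_v-\hat\xi_v)$.
\end{itemize}

We bound the relative entropy by the chain rule. The first change contributes $h(U)-h(S)\le C\Delta D$. The second contributes at most $2\,\mathbb E|\mathcal E_j|\log m+2M/m^2$ per stage. The third moves each mean by at most $\Lambda\sigma^{3/2}$, and contributes at most $M\Lambda^2\sigma$ per stage. Thus $\mathrm{KL}(\mathbb P\|\mathbb Q)\le C\Delta D$.

Under $\mathbb Q$, the vector $(S,Y_1,\dots,Y_{j+1})$ is Gaussian given $\mathcal G_j$. Its covariance is the one obtained by regarding the realized matrices as fixed in advance. This follows by induction, because each step does one of three things. It reveals an independent set, or conditions on a linear function with known coefficients, or appends a known affine function plus independent Gaussian noise. So, under $\mathbb Q$, the covariances of $Y_j$ given $(S,\mathcal G_{j-1})$ and of $S$ given $(Y_m,\mathcal G_{m-1})$ are $\varsigma^2\Sigma_j$ and $\varsigma^2\Sigma$. Here $\Sigma_j$ and $\Sigma$ are those of Lemma 1 for the realized matrices.

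Suppose the $\mathbb Q$-conditional density $q(a|b)$ is Gaussian with covariance $K(b)$. Then
\[
h_{\mathbb P}(a|b)\ge\mathbb E_{\mathbb P}[-\log q(a|b)]-\mathrm{KL}(\mathbb P\|\mathbb Q)
\ge\tfrac12\mathbb E_{\mathbb P}\log\det K(b)-C\Delta D.
\]
Conditioning reduces entropy, so (\ref{ent}) shows that $\mathbb E_{\mathbb P}\log\det\Sigma_j$ and $\mathbb E_{\mathbb P}\log\det\Sigma$ are at most $C\Delta D$. Taking the $\mathbb P$-expectation in Lemma 1 gives $\frac12\log(m-1)\le C\Delta$. This proves the upper bound on $\mathcal C_n$ in Theorem 1.

\subsubsection*{Elementary circuits}

We prove the lower bounds together. Affine maps are complex-affine for the fiber and real-affine in the non-affine case of Theorem 3.

A circuit consists of layers of frames, one layer per span. The inputs of a layer are affine functions of the outputs of the preceding layer, so a repeater can form them. No value may bypass a span. We write $\poly$ for a bound of the form $\ell^C$. A frame is {\it quiet} if both its noise vectors have norm at most $\sigma\tau$. The parameter $\tau$, with $\ell\le\tau\le\poly$, is fixed below.

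A {\it wire} is the circuit with one frame whose noiseless action is
\[
x\mapsto\Phi'(0)^{-1}(\Phi(x)-\Phi(0))=x+O(|x|^2).
\]

\noindent
{\bf Lemma 2.} {\it There are circuits with one layer and the following properties.

(a) A limiter has at most $5d$ frames and fixed coefficients. Its noiseless action on $\mathbb C^d$ is real analytic and equals $x+O(|x|^2)$. Suppose at most $2^s$ wires are followed by $s\ge1$ limiters, and all noise vectors have norm at most $\nu$. Then, for every input $x$, the output has norm at most
\begin{equation}
C(1+\nu)+2^{-s}|x|.
\label{limit}
\end{equation}

(b) For $1\le R\le\poly$, there are gates that compute $\Re u$ and $(\Re u)^2$ for complex $|u|\le R$. They have $O(\ell)$ frames and coefficients at most $\poly$. Each frame has input of norm at most $C$. If the frames are quiet, the error is at most $\sigma\,\poly$.}

\medskip\noindent{\it Proof.} For the fiber and real $a>0$, the derivatives $\phi_u,\phi_{\bar u},\phi_{uu},\phi_{u\bar u},\phi_{\bar u\bar u}$ at $a$ are $e^{i\kappa a^2}$ times
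\[
1+i\kappa a^2,\quad i\kappa a^2,\quad i\kappa a(2+i\kappa a^2),\quad i\kappa a(2+i\kappa a^2),\quad-\kappa^2a^3.
\]
None is zero. Fix $a$ with $|\phi_u(a)|\ge2$.

(a) For the fiber, use (P2) to apply to each coordinate the map
\[
u\mapsto\frac1{5\phi_u(a)}\sum_{\omega^5=1}\bar\omega\,\phi(a+\omega u)=u+O(|u|^2).
\]
By (P1), its noisy output has modulus at most $(a+|u|+2\nu)/2$. A wire increases the norm by at most $2\nu$. This gives (\ref{limit}).

For a non-affine Lipschitz $\Phi$, choose $p,p',e$ and a real linear functional $\lambda$ with $\lambda((\Phi'(p)-\Phi'(p'))e)=1$. Apply to each real coordinate the map $t\mapsto\lambda(\Phi(p+te)-\Phi(p'+te))$, less its value at $0$. Its noisy output is at most $C(1+\nu)$ for every $t$.

(b) For the fiber let $\psi(u)=\phi(a+u)$. In the other case, some real coordinate of $\Phi$ is non-affine on some line. Parametrize the line from a point where the first two derivatives are nonzero, and let $\psi(u)$ be this function evaluated at $\Re u$. In both cases write $\psi=\sum_j\psi_j$, with $\psi_j$ homogeneous of degree $j$ over $\mathbb R$. For some $\theta>0$ we have $|\psi_j(u)|\le C2^{-j}$ on $|u|\le\theta$.

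Let $r=\lceil2\ell\rceil$, let $t_0,\dots,t_r$ be Chebyshev nodes in $[-1,1]$, and let $j\in\{1,2\}$. There are weights $\mu_i$ such that $\sum_i\mu_i\pi(t_i)$ is the coefficient of $t^j$ in every polynomial $\pi$ of degree at most $r$. The interpolation operator has norm at most $2(r+1)$, and Markov's polynomial inequality gives $|\pi^{(j)}(0)|\le r^{2j}\|\pi\|_\infty$. Hence $\sum_i|\mu_i|\le Cr^5$, and
\[
(R/\theta)^j\sum_i\mu_i\psi(t_i\theta u/R)=\psi_j(u)+O(R^2r^52^{-r}).
\]
Quiet noise changes each value of $\psi$ by at most $C\sigma\tau$. This proves (b) in the real-affine case. For the fiber, average $\psi_j(\omega u)$ against characters of the fifth roots of unity. This isolates each of $u,\bar u,u^2,u\bar u,\bar u^2$, and the two required functions are linear combinations of these. \hfill$\square$

\subsubsection*{Transport, and short links}

Let $1\le m\le\poly$, and put $\delta=c_1/m$ for a small constant $c_1$. Consider a chain of at most $m$ wires and limiters. Let $\Psi$ be its noiseless action in the variable $x/\delta\in\mathbb R^{2d}$.

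In this variable each factor fixes $0$ and extends holomorphically to the ball of radius $128\sqrt{2d}$ in $\mathbb C^{2d}$. Its derivative there is within $C\delta$ of $\Id$. For small $c_1$ it follows that
\begin{equation}
\|\Psi'-\Id\|\le\frac1{4d}\quad\mbox{on the ball of radius }64\sqrt{2d}.
\label{near}
\end{equation}
By the contraction mapping theorem, $\Psi^{-1}$ is holomorphic, bounded and $2$-Lipschitz on the polydisc of radius $16$. Suppose the input lies in $\delta[-4,4]^{2d}$ and the sum $\nu$ of all noise norms is at most $c\delta$. The same estimates show that noise changes the unscaled output, and every intermediate value, by at most $C\nu$.

This already handles $n\le\poly$. Take $m=n$, use only wires, and let $X_1$ be uniform on $\delta[-1,1]^{2d}$. The receiver estimates $X_1$ by applying $\Psi^{-1}$ when the scaled output is in its domain, and by $0$ otherwise. The error is at most $C\nu$ when $\nu\le c\delta$, and is always at most $C\delta$. Its mean square is therefore at most $Cn^2\sigma^2$.

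The fields are at most $C\delta$ outside the event $\nu>c\delta$, which has probability at most $e^{-1/\sigma}$. They are always at most $C^n(1+\nu)$. So the power constraint holds for small $c_1$. The Gaussian bound on the entropy of the estimation error gives
\begin{equation}
\mathcal C_n\ge\log\rho-4\log n-C\qquad(n\le\poly).
\label{short}
\end{equation}

\subsubsection*{Arithmetic}

In arithmetic circuits a complex value stands for its real part. The two coordinates of a complex input $u$ are read as $\Re u$ and $\Re(-iu)$. Lemma 2(b) lets us carry a number across a span, and multiply numbers by means of $4tt'=(t+t')^2-(t-t')^2$. We need four further operations. Each uses $\poly$ frames and has error at most $\sigma\,\poly$ when they are quiet.

{\it Absolute value.} Scale an argument of size at most $\poly$ to $t\in[-1,1]$. Starting at $t$, run the Newton--Schulz iteration $a\mapsto(3a-a^3)/2$. Let $\eta$, with $\sigma\le\eta\le\sigma\,\poly$, bound the error of one step. The iterates have modulus at most $1+\eta$. An iterate in $[16\eta,1/2]$ grows by a factor at least $21/16$. For $a\in[1/2,1+\eta]$, the next iterate is within $\frac58|1-a|+\eta$ of $1$. Negative iterates behave symmetrically. After $\lceil10\ell\rceil$ steps the result is therefore $\mathrm{sgn}\,t+O(\eta)$ whenever $|t|\ge16\eta$. Multiplying by a carried copy of $t$ gives $|t|+O(\ell\eta)$ for all $t\in[-1,1]$.

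{\it Clipping and medians.} Absolute values give maxima and minima. A bounded number of these clips a number to $[-2,2]$, or finds the median of $25$ numbers.

{\it Inversion.} By Cauchy's estimates, the Taylor polynomial of $\Psi^{-1}$ of degree $\lceil2\ell\rceil$ has error $O(\sigma)$ on $[-4,4]^{2d}$. Its coefficients are bounded when the variables are divided by $16$. We evaluate its $\poly$ monomials separately. All factors have modulus below $1$, so the errors only add.

{\it Rounding.} Let $K\le1/\sigma$ be a power of two. The function
\[
Q(t)=t-\mathrm{dist}\Big(t+\frac1{4K},\frac{\mathbb Z}K\Big)+\frac1{4K},\qquad|t|\le3,
\]
maps every point within $1/(4K)$ of a point of $\mathbb Z/K$ to that point. To compute the distance, add $4$ to its argument and apply the folds $y\mapsto a/2-|y-a/2|$ for $a=8,4,\dots,1/K$. Each fold maps $[0,a]$ to $[0,a/2]$ and preserves the distance to $\mathbb Z/K$. There are $O(\ell)$ folds and each is $1$-Lipschitz, so again the errors only add.

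\subsubsection*{The code}

Let $k=\lceil\ell\rceil$ and $\zeta=2^{-32}k^{-2}$, and let $N$ be a multiple of $k$. Take $25$ partitions of $N$ sites into sets of size $k$, called checks. Two sites are neighbours, written $v\sim v'$, if they share a check. Each site has at most $\Gamma=25k$ neighbours, itself included.

\medskip\noindent
{\bf Lemma 3.} {\it The partitions can be chosen so that the following holds for every set $B$ with $|B|\le2\zeta N$. At most $|B|/2$ sites $v$ have $13$ or more of their checks meeting $B\setminus\{v\}$.}

\medskip\noindent{\it Proof.} Define the excess of a set $S$ as the sum of $(|\chi\cap S|-1)_+$ over all checks $\chi$. Choose the partitions independently and uniformly, and let $|S|=a\le4\zeta N$. In each partition, place the elements of $S$ one at a time. Each enters an already occupied check with conditional probability at most $2ak/N$. The probability that some nonempty set of size $a\le4\zeta N$ has excess at least $2a$ is thus at most
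\[
\sum_{1\le a\le4\zeta N}(eN/a)^a\,2^{25a}(2ak/N)^{2a}\le\sum_{a\ge1}(e/8)^a<1.
\]
Fix partitions with no such set. If the lemma failed for $B$, then $B$ would be nonempty, and we could choose a set $B'$ of $\lfloor|B|/2\rfloor+1$ offending sites. The set $S=B\cup B'$ would have $|S|\le4\zeta N$ and $|S|<3|B'|$. Its excess would be at least $13|B'|/2>2|S|$, a contradiction. \hfill$\square$
\medskip

The code $\mathcal K$ consists of the vectors with $N$ entries in $[-1,1]\cap\mathbb Z/K$ that sum to zero on every check. Sort the vectors of $\{0,\dots,K\}^N$ by their check sums, take a largest class, and subtract one of its members from the others. This shows that
\begin{equation}
\frac{\log|\mathcal K|}N\ge\log K-\frac{25}k\log(kK+1)\ge\log K-C.
\label{size}
\end{equation}

\subsubsection*{One round of correction}

A {\it group} consists of $2d$ codewords, one for each real coordinate of a frame. It assigns a vector $c_v\in[-1,1]^{2d}$ to each site $v$. The state of the site is a vector $x_v\in\mathbb C^d$, initially $\delta c_v$.

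In one round, each state passes through a run of wires and then through $s$ limiters. Let $\Psi$ describe this chain. Each site $v$ then has its own {\it processor}, which computes the new state $x_v'$ as follows.

\begin{enumerate}
\item For each $v'\sim v$, divide the output of the limiters by $\delta$, clip each coordinate to $[-2,2]$, and apply $\Psi^{-1}$. Call the result $u_{v'}$.
\item In each coordinate, take the median of the $25$ numbers $-\sum_{v'\in\chi\setminus\{v\}}u_{v'}$, where $\chi$ runs over the checks of $v$.
\item Clip to $[-2,2]$, apply $Q$, and multiply by $\delta$.
\end{enumerate}

In the last round, the processor also applies the inverse of the remaining run of wires, just before multiplying by $\delta$.

We now fix the parameters in order. The number of gates in a processor has a bound that depends only on $\ell$ and $d$. Let the integer $w$, with $5d\le w\le\poly$, bound both its depth and the number of frames in a layer. Pad its depth to $w$ by carrying the results. Put
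\[
s=\lceil2\ell(w+3)\rceil,\quad q=s+w,\quad g=kw,\quad m=(g+1)q,\quad\delta=c_1/m,\quad\tau=\ell m.
\]
Runs of wires will have length at most $gq$, so (\ref{limit}) and (\ref{near}) apply.

Let $\epsilon_0\le\sigma\,\poly$ bound the error of step 3, including the padding, uniformly in $K$. Call a site {\it good} if $|x_v-\delta c_v|\le\epsilon_0$, and bad otherwise. After the last round, this refers to the value without the final inversion.

Suppose $v'$ is good and all frames involved are quiet. By (\ref{near}) the clipping in step 1 is inactive, so $|u_{v'}-c_{v'}|\le\sigma\,\poly$. If $13$ checks of $v$ contain only such sites apart from $v$, the median is within $\sigma\,\poly$ of $c_v$. We can therefore choose $K\ge1/(\sigma\,\poly)$ so that this error is below $1/(4K)$. We also require the error in a good site's value after the final inversion and quiet final wires to be below $\delta/(4K)$. That error too is at most $\sigma\,\poly$.

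To account for faults, let $\nu_v$ be the largest noise norm in the wires, limiters and processor of site $v$ during the round. Define
\[
f_v=(1+\nu_v)\mathbf 1_{\{\nu_v>\sigma\tau\}},\qquad
h_v=2^{-s}|x_v|\mathbf 1_{\{|x_v|>2^s\}},\qquad
G_v=\sum_{v'\sim v}(f_{v'}+h_{v'}).
\]
Either $G_v=0$ or $G_v\ge1$.

If $G_v=0$, then (\ref{limit}) bounds all inputs of the processor by $C$, including those from bad sites. All its gates are quiet and within range. Hence $|x_v'|\le C\delta$. Moreover, the new state is good unless $13$ checks of $v$ contain a bad site other than $v$.

If $G_v\ge1$, then (\ref{limit}) bounds the inputs by $CG_v$. The map $\Phi$ grows at most linearly, and all coefficients and widths are at most $\poly$. Each layer therefore multiplies the bound by at most $e^\ell$, and $|x_v'|\le e^{\ell(w+2)}G_v$. By the choice of $s$, in both cases
\begin{equation}
h_v'\le\frac{G_v}{4\Gamma}.
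\label{contract}
\end{equation}

Let $b$ be the number of bad sites, and put $H=\sum_vh_v$ and $F=\sum_vf_v$. By Lemma 3 and (\ref{contract}), whenever $b\le\zeta N$,
\[
b'\le b/2+\Gamma(H+F),\qquad H'\le(H+F)/4.
\]
Put $F_0=\zeta N/(4\Gamma)$. Initially $b=H=0$. By induction, $b\le\zeta N$ and $H\le F_0$ for as long as every round has $F\le F_0$.

The $f_v$ are independent, and each involves $\poly$ frames. Gaussian tail bounds give
\begin{equation}
\mathbb E(e^{f_v}-1)\le e^{-\tau^2/5},\qquad\mathbb Ef_v^2\le e^{-\tau^2/5}.
\label{tails}
\end{equation}
Since $F_0\ge N/\poly$, Chernoff's bound yields $\mathbb P(F>F_0)\le e^{-F_0/2}$.

\subsubsection*{Schedule, power and rate}

Let $n\ge m$. Use $g$ groups and $M=(g+w)N$ frames. Cut the spans $2,\dots,n-1$ into consecutive intervals of length $q$, leaving a shorter remainder. In successive intervals the groups take turns to pass through their limiters and processors, using $wN$ shared frames. At all other times a group travels on wires in its own $N$ frames. Unused frames are dark. Every group is processed at least once, and every run of wires has length at most $gq$. Count the final run of each group as an incomplete round, with $f_v$, $G_v$ and $F$ defined as before.

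{\it Power.} Inequality (\ref{contract}) holds whether or not decoding has failed. Together with (\ref{tails}) and Minkowski's inequality, it gives $\|h_v\|_{L^2}\le e^{-\tau^2/10}$ in every round. Hence $\|G_v\|_{L^2}\le2\Gamma e^{-\tau^2/10}$.

Let $G_v^-$ be the value of $G_v$ in the preceding round, or $0$ in the first round. If $G_v=G_v^-=0$, the wires of $v$ have inputs at most $C\delta$, and its other frames have inputs at most $C$. Otherwise the linear growth bounds above show that all these inputs are at most $e^{4\ell m}(G_v+G_v^-)$. Since $\tau=\ell m$, this last quantity has $L^2$ norm below $\delta$. The shared frames are a fraction at most $1/\ell$ of the block. Thus $\mathbb E|X_j|^2\le CM(\delta^2+1/\ell)$ in every span, and the power constraint holds.

{\it Errors.} There are at most $2n$ rounds in all. Except with probability $2ne^{-F_0/2}$, each has $F\le F_0$. In that case, rounding the output of the last wire recovers $c_v$ at all but $\zeta N+F_0\le2\zeta N$ sites of each group. The receiver iterates the median rule exactly, on each codeword separately. By Lemma 3, each iteration at least halves the number of errors, so all errors disappear. A length $N\le\poly\cdot\log(n/\varepsilon)$ makes the failure probability at most $\varepsilon$.

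{\it Rate.} By (\ref{size}), the rate per mode is
\[
\frac{2g}{g+w}\,\frac{\log|\mathcal K|}N\ge2\Big(1-\frac1\ell\Big)(\log K-C)\ge\log\rho-C\log\log\rho.
\]

The first and last spans carry only wires. For the fiber, $\Phi'(0)$ is diagonal, so each mode is encoded and decoded separately. This proves Theorem 2. Letting $\varepsilon\to0$, and using Fano's inequality for $n\ge m$ and (\ref{short}) for $n<m$, proves the lower bounds in Theorems 1 and 3 with pumps allowed.

\subsubsection*{Removing the pumps, and arbitrary noise levels}

For the fiber, fix one of the schemes above, designed for power $P/2$. Run $J^2$ copies with independent inputs, together with $J$ reference frames. In span $j$ each reference frame has input $a_je_0$, with $a_1=1$. Let $\mu$ be the mean constant-mode output of a frame with input $e_0$. By (P2), $\mu\ne0$ for small $\sigma$. Define $a_{j+1}$ as the average constant-mode output of the reference frames, divided by $\mu$. Replace $b_j$ by $a_{j+1}b_j$ in every copy. The repeaters are now linear, with no additive term.

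For fixed $n$, the law of large numbers and continuity give $a_j\to1$ in probability as $J\to\infty$. The fields of each copy then converge in probability to those of the original scheme. Linear growth bounds their fourth moments, so their powers converge as well. Since the inputs are independent, the total mutual information is at least the sum over the copies. Lower semicontinuity of mutual information shows that no rate is lost in the limit. This completes the proof of Theorem 1.

Finally, suppose $\sigma_0=0$. Sending each frame $J$ times and averaging the outputs is a linear operation that divides $\sigma^2$ by $J$. Hence $\mathcal C_n(\rho)\ge\mathcal C_n(J\rho)/J$. Taking $J=\lceil C/\rho\rceil$ with $C$ large gives $\mathcal C_n\ge c\log(1+\rho)$ for all $n$ and all $\rho>0$.

\begin{thebibliography}{99}

\bibitem{ms} Mitra, P.~P. \& Stark, J.~B. Nonlinear limits to the information capacity of optical fibre communications. {\it Nature} {\bf 411}, 1027--1030 (2001).

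\bibitem{essiambre} Essiambre, R.-J., Kramer, G., Winzer, P.~J., Foschini, G.~J. \& Goebel, B. Capacity limits of optical fiber networks. {\it J. Lightwave Technol.} {\bf 28}, 662--701 (2010).

\bibitem{secondini} Secondini, M. \& Forestieri, E. Scope and limitations of the nonlinear Shannon limit. {\it J. Lightwave Technol.} {\bf 35}, 893--902 (2017).

\bibitem{kyk} Kramer, G., Yousefi, M.~I. \& Kschischang, F.~R. Upper bound on the capacity of a cascade of nonlinear and noisy channels. arXiv:1503.07652 (2015).

\bibitem{ykk} Yousefi, M.~I., Kramer, G. \& Kschischang, F.~R. Upper bound on the capacity of the nonlinear Schr\"odinger channel. arXiv:1502.06455 (2015).

\bibitem{mollenauer} Mollenauer, L.~F., Gordon, J.~P. \& Evangelides, S.~G. The sliding-frequency guiding filter: an improved form of soliton jitter control. {\it Opt. Lett.} {\bf 17}, 1575--1577 (1992).

\bibitem{mamyshev} Mamyshev, P.~V. All-optical data regeneration based on self-phase modulation effect. {\it Proc. ECOC}, 475--476 (1998).

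\bibitem{turitsyn} Turitsyn, K.~S. \& Turitsyn, S.~K. Nonlinear communication channels with capacity above the linear Shannon limit. {\it Opt. Lett.} {\bf 37}, 3600--3602 (2012).

\bibitem{sorokina} Sorokina, M.~A. \& Turitsyn, S.~K. Regeneration limit of classical Shannon capacity. {\it Nature Commun.} {\bf 5}, 3861 (2014).

\bibitem{niesen} Niesen, U., Fragouli, C. \& Tuninetti, D. On the capacity of line networks. {\it IEEE Trans. Inf. Theory} {\bf 53}, 4039--4058 (2007).

\bibitem{pw} Polyanskiy, Y. \& Wu, Y. Dissipation of information in channels with input constraints. {\it IEEE Trans. Inf. Theory} {\bf 62}, 35--55 (2016).

\bibitem{rong} Rong, Y. \& Hua, Y. Optimality of diagonalization of multi-hop MIMO relays. {\it IEEE Trans. Wireless Commun.} {\bf 8}, 6068--6077 (2009).

\bibitem{lloyd} Lloyd, S. \& Braunstein, S.~L. Quantum computation over continuous variables. {\it Phys. Rev. Lett.} {\bf 82}, 1784--1787 (1999).

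\bibitem{leshno} Leshno, M., Lin, V.~Ya., Pinkus, A. \& Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. {\it Neural Networks} {\bf 6}, 861--867 (1993).

\bibitem{telgarsky} Telgarsky, M. Benefits of depth in neural networks. {\it Proc. Conference on Learning Theory} (2016).

\bibitem{taylor} Taylor, M.~G. Reliable information storage in memories designed from unreliable components. {\it Bell Syst. Tech. J.} {\bf 47}, 2299--2337 (1968).

\bibitem{sipser} Sipser, M. \& Spielman, D.~A. Expander codes. {\it IEEE Trans. Inf. Theory} {\bf 42}, 1710--1722 (1996).

\bibitem{berinde} Berinde, R., Indyk, P. \& Ru\v zi\'c, M. Practical near-optimal sparse recovery in the $L_1$ norm. {\it Proc. Allerton Conference} (2008).

\bibitem{chaudhuri} Chaudhuri, R. \& Fiete, I. Bipartite expander Hopfield networks as self-decoding high-capacity error correcting codes. {\it Adv. Neural Inf. Process. Syst.} {\bf 32} (2019).

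\bibitem{zlokapa} Zlokapa, A. {\it et al.} Fault-tolerant neural networks from biological error correction codes. {\it Phys. Rev. E} {\bf 110}, 054303 (2024).

\bibitem{horn} Horn, R.~A. \& Johnson, C.~R. {\it Topics in Matrix Analysis}, Section 3.3. Cambridge University Press, 1991.

\end{thebibliography}
\end{document}
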